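\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{exam}[thm]{Example}
\def\pf{{\noindent\bf Proof: }}

\begin{document}

\title[Poisson statistics with positive intensity]{Poisson statistics with positive intensity for the localized Anderson model with H\"older randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

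\begin{abstract}
We study the nearest neighbour Anderson model on $\ZZ^d$, $d\ge2$, with a compactly supported, H\"older continuous, possibly singular single site distribution $\mu$. At every energy $E$ in an open interval of fractional moment localization, we show that the eigenvalues, magnified by the volume and not unfolded, converge to a homogeneous Poisson process. Its intensity is the density of states. We prove that this density exists, is H\"older continuous, and is strictly positive exactly when $\dist(E,\supp\mu)<2d$.
\end{abstract}

\maketitle
\tableofcontents

\noindent{\bf AMS 2020 MSC:} 82B44, 47B80, 60G55

\section{The Model}

Let $d\ge2$. We work with the operators
\begin{equation}\label{model}
H^\omega=\Delta+\sum_{x\in\ZZ^d}\omega_xP_x,\qquad(\Delta f)(x)=\sum_{y\sim x}f(y),
\end{equation}
on $\ell^2(\ZZ^d)$. Here $y\sim x$ means that $x,y$ are nearest neighbours, $P_x$ projects onto $\delta_x$, and the $\omega_x$ are independent with distribution $\mu$. Their joint law is $\PP$. We write $H_\Lambda$ for the compression of $H^\omega$ to $\ell^2(\Lambda)$ and $G_\Lambda(x,y;z)$ for the kernel of $(H_\Lambda-z)^{-1}$. Distances in $\ZZ^d$ are taken in the supremum norm, and $\ell(\Lambda)$ is the side of a cube $\Lambda$.

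\begin{hyp}\label{hyp}
The measure $\mu$ has compact support, and there is $0<\alpha\le1$ such that $\mu(I)\le C|I|^\alpha$ for all intervals $I$.
\end{hyp}

Localization is understood in the sense of Aizenman-Molchanov \cite{AM}, who proved the following bound at large disorder.

\begin{hyp}\label{hyp2}
There are $a<b$, $0<s\le1$ and $\gamma>0$ such that
$$
\EE|G_\Lambda(x,y;z)|^s\le Ce^{-\gamma|x-y|}
$$
for all large cubes $\Lambda$, all $x,y\in\Lambda$ and all $z\in\CC^+$ with real part in $[a,b]$.
\end{hyp}

Let $\nn$ be the integrated density of states (IDS), $\Lambda_L=\{-L,\dots,L\}^d$ and $V_L=(2L+1)^d$. The point process we study is
\begin{equation}\label{process}
\xi^\omega_{L,E}(I)=\Tr 1_I\big(V_L(H_{\Lambda_L}-E)\big).
\end{equation}

Poisson statistics goes back to Molchanov \cite{Mol} and Minami \cite{Min}. Minami's theorem requires that $\mu$ have a bounded density and that $\nn$ be differentiable at $E$. Germinet-Klopp \cite{GK1,GK2} unfolded the eigenvalues by $\nn$, and replaced differentiability by a lower bound on the increments of $\nn$. In one dimension, Bourgain \cite{B1,B2} showed for H\"older $\mu$ that $\nn$ is smooth and that the statistics at the scale $V_L$ is Poisson. Also in one dimension, Han \cite{Han} recently treated the unfolded eigenvalues for every bounded nonconstant potential.

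For singular $\mu$ and $d\ge2$ the closest work is that of Dolai-Krishna \cite{DK}, continued by Dolai-Mallick \cite{DM}. They use the magnification $\beta_L=V_L^{1/\alpha}$. The main theorem of \cite{DK} says that if the mean number of eigenvalues in $E+\beta_L^{-1}I$ has a nonzero limit $\gamma_{E,I}$ along a subsequence, then along that subsequence this number is asymptotically a Poisson variable. For $\alpha<1$ it is left open there whether a nonzero limit ever occurs for the operators (\ref{model}).

To find the scale on which there is a nontrivial limit, one has to determine the size of $\nn$ on small intervals, from above and from below. In higher dimensions the available results assume a density for $\mu$. Dolai-Krishna-Mallick \cite{DKM} proved regularity of $\nn$ in the localized region for differentiable densities. Wegner \cite{Weg} and Hislop-M\"uller \cite{HM} showed that $\nn'>0$ almost everywhere in the spectrum when the density is bounded, and bounded away from zero on its support.

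Our main theorem needs no density, no subsequence, no unfolding and no assumption on $\nn$.

\begin{thm}\label{main}
Let $d\ge2$ and let $H^\omega$ in (\ref{model}) satisfy Hypotheses \ref{hyp} and \ref{hyp2}.
\begin{enumerate}
\item[(i)] The IDS has a H\"older continuous derivative $n$ on $(a,b)$.
\item[(ii)] For $E\in(a,b)$ we have $n(E)>0$ if and only if $\dist(E,\supp\mu)<2d$.
\item[(iii)] For every $E\in(a,b)$, the point process $\xi^\omega_{L,E}$ converges in distribution, as $L\to\infty$, to the Poisson process with intensity measure $n(E)\,dx$.
\end{enumerate}
\end{thm}

The almost sure spectrum is $\{E:\dist(E,\supp\mu)\le2d\}$, and equality holds at only finitely many points. So the limit is nontrivial at all the other points of the spectrum in $(a,b)$. We also answer the question left open in \cite{DK}.

\begin{cor}\label{cormain}
Under the assumptions of Theorem \ref{main}, let $\alpha<1$ and $E\in(a,b)$. For every bounded interval $I$, the mean number of eigenvalues of $H_{\Lambda_L}$ in $E+\beta_L^{-1}I$ tends to zero.
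\end{cor}

Our assumptions differ from those of \cite{DK} in that $d\ge2$, the support of $\mu$ is bounded, and the free operator is $\Delta$. Some hopping is necessary, since without it $\nn$ is the distribution function of $\mu$.

\section{Ideas of Proofs}

Fix $E\in[a,b]$. As $\mu$ has no atoms, $H_X-E$ is almost surely invertible for every finite $X\subset\ZZ^d$. By Fatou's lemma, Hypothesis \ref{hyp2} also holds at $z=E$. Given a cube $\Lambda$ and $o\in\Lambda$, define a function $u$ on $\Lambda$ and a real number $Z=Z_{\Lambda,o}(E)$ by
\begin{equation}\label{Z}
u(o)=1,\qquad(H_\Lambda-E)u=Z\delta_o .
\end{equation}
Thus $Z=1/G_\Lambda(o,o;E)$. The number $n(E)$ will be the limiting density of $Z$ at $0$. The theorem rests on two propositions.

\begin{prop}\label{prop1}
There are a H\"older continuous function $n$ on $[a,b]$ and constants $C,c>0$ such that, for all large cubes $\Lambda$, all $o\in\Lambda$ and all $g\in C_c^\infty(a,b)$,
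$$
\Big|\EE\langle\delta_o,g(H_\Lambda)\delta_o\rangle-\int gn\Big|
\le Ce^{-c\dist(o,\Lambda^c)}\|g\|_1+Ce^{-c\ell(\Lambda)}\int|k\hat g(k)|\,dk .
$$
\end{prop}

Call a product measure $\PP'$ \emph{admissible at $o$} if it has a bounded density with respect to $\PP$, and its marginals equal $\mu$ on one of the half-spaces $\{x:\pm(x_i-o_i)\ge2\}$.

\begin{prop}\label{prop2}
Suppose $n(E)=0$. For each $K\ge2$ there is $C_K$ such that
$$
\limsup_{L\to\infty}\PP'\big(|Z_{\Lambda_L,o}(E)|\le\rho\big)\le C_K\rho^K
$$
for all $\rho>0$, all $o$ and all $\PP'$ admissible at $o$. The constant does not depend on $o$ or $\PP'$.
\end{prop}

Both come from the identity $\partial Z/\partial\omega_x=u(x)^2$. The digits of $\omega_x$ at scale $r/u(x)^2$ move $Z$ by about $r$. A H\"older measure fluctuates at a positive proportion of all scales, and the decaying function $u$ passes through all orders of magnitude. So at scale $r$ the variable $Z$ looks, conditionally, like a sum of at least $c\log(1/r)$ independent terms of size $r$. The law of such a sum is smooth and obeys a Harnack inequality. These two facts give the two propositions.

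For positivity we condition the potential to be almost constant on a large cube. If $n(E)=0$, then by Proposition \ref{prop2} small changes of the potential on the surface of the cube move no eigenvalue across $E$. Waves cannot be trapped in such a cube, so changes in its interior do not move one either. This contradicts the eigenvalue count for $\Delta$.

Several ideas are borrowed. Obtaining smoothness by adding conditional variances, scale by scale, comes from the theory of self-similar and stationary measures; see Hochman \cite{Hoc}, Kittle \cite{Kit} and Kittle-Kogler \cite{KK}. The use of unique continuation for singular lattice potentials, and of the cone property in Lemma \ref{chain}, follows Ding-Smart \cite{DS} and Li-Zhang \cite{LZ}. Ganguly-Nachmias \cite{GN} bound the boundary of the support of a solution by counting dimensions, as we do in Lemma \ref{local}. Lemma \ref{observe} uses Mourre's commutator method \cite{Mou}. Part (iii) is deduced by Minami's argument, with the estimate of Combes-Germinet-Klein \cite{CGK} in the form used in \cite{GK2,B2}.

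\section{Preliminaries}

We use the spectral averaging bound of \cite[(2.2) and Appendix A]{CGK}. For every self-adjoint matrix $A$ and every interval $I$,
\begin{equation}\label{average}
\int\langle\delta_x,1_I(A+tP_x)\delta_x\rangle\,d\mu(t)\le C|I|^\alpha .
\end{equation}
Let $X=\Tr1_I(H_\Lambda)$, and let $X_x$ be the same count with $\omega_x$ replaced by an independent copy. By interlacing, $X(X-1)\le\sum_x\langle\delta_x,1_I(H_\Lambda)\delta_x\rangle X_x$. Hence
\begin{equation}\label{minami}
\EE X(X-1)\le C|I|^\alpha|\Lambda|\,\EE X .
\end{equation}
For large cubes $\Lambda\subset\Lambda'$ and $o\in\Lambda$, the resolvent identity, the Cauchy-Schwarz inequality and Hypothesis \ref{hyp2} give
\begin{equation}\label{decouple}
\EE|G_\Lambda(o,o;z)-G_{\Lambda'}(o,o;z)|^{s/2}\le Ce^{-\gamma\dist(o,\Lambda^c)/2}
\end{equation}
whenever $\im z\ge0$ and the real part of $z$ is in $[a,b]$.

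Let $I_k(t)$ be the dyadic interval of length $2^{-k}$ containing $t$. Let $\Var_k(t)$ be the variance of $\mu$ conditioned on $I_k(t)$, taken to be zero on null intervals. Put $p_0=\alpha/8$.

\begin{lemma}\label{scales}
For large $N$, at least $p_0N$ integers $k\in[\alpha N/4,N]$ have the following property. For each integer $D\ge1$ there is a Borel set $\cA_{k,D}$, with $\mu(\cA_{k,D})\ge p_0$, on which $\Var_i\ge c_D4^{-k}$ for $k-D\le i\le k$. Here $c_D>0$ depends only on $D$ and $\mu$.
\end{lemma}

\pf Let $\mathcal H_k$ be the base $2$ entropy of $\mu$ for the dyadic partition of generation $k$. Then $\alpha k-C\le\mathcal H_k\le k+C$. Fix an integer $j\ge8/\alpha$. If $\Var_k(t)<c_04^{-k}$, Chebyshev's inequality puts all but a fraction $c_04^{j+1}$ of the mass of $I_k(t)$ in two intervals of generation $k+j$. So for small $c_0$,
$$
\mathcal H_{k+j}-\mathcal H_k\le2+j\pi_k,\qquad\pi_k=\mu\{\Var_k\ge c_04^{-k}\}.
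$$
Summing over $k\in[\alpha N/4,N]$ gives $\sum\pi_k\ge\alpha N/2-C$. Thus $\pi_k\ge2p_0$ for at least $p_0N$ values of $k$.

For such $k$, remove from $\{\Var_k\ge c_04^{-k}\}$ the points with $\mu(I_k(t))<p_02^{-D}\mu(I_{k-D}(t))$. They have measure at most $p_0$. At the remaining points $\Var_i\ge p_02^{-D}\Var_k$ for $k-D\le i\le k$. \qed

\medskip
Write $B_\rho(x)=\{y\in\Lambda:|y-x|\le\rho\}$. The next lemma is where $d\ge2$ is used.

\begin{lemma}\label{local}
For every large integer $q$ and every $M\ge1$ there is $\epsilon_0\in(0,1)$ with the following property. Let $E\in[a,b]$, $\ell(\Lambda)>2q$, $x\in\Lambda$ and $\mu(\cA)\ge p_0$. Consider the real functions $f$ on $B_q(x)$ such that
$$
f(x)=1,\qquad|f|\le M,\qquad H_\Lambda f=Ef\ \text{ on }B_{q-1}(x).
$$
Call $(x,\cA)$ good if each such $f$ has $|f(y)|\ge\epsilon_0$ at some $y$ with $\omega_y\in\cA$. Then $(x,\cA)$ is good with probability at least $1-\exp(-q^{5/4})$.
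\end{lemma}

\pf Put $B_\rho=B_\rho(x)$ and $q_0=\lfloor q^{2/3}\rfloor$. Call $Y\subset B_q$ dense if every cube of side $q_0$ in $B_q$ contains at least $p_0q_0^d/2$ points of $Y$. Since $d\ge2$, Chernoff's bound shows that $\{y:\omega_y\in\cA\}$ is dense except with probability $\frac12\exp(-q^{5/4})$.

We claim that for fixed $E$, almost surely no solution with $f(x)=1$ vanishes on a dense set. Fix $1\le\rho\le q$ and $S\subset B_\rho$. Let $e(S)$ be the number of sites of $B_{\rho-1}\setminus S$ adjacent to $S$. On functions supported in $S$, the equations at these sites do not involve $\omega$. At least $e(S)/4d^2$ of them involve disjoint sets of variables, and so are linearly independent.

After imposing these, impose the equations at the sites $z\in S\cap B_{\rho-1}$ one at a time. The current solution space does not depend on $\omega_z$. If it contains a function that is nonzero at $z$, then its dimension drops for all but at most one value of $\omega_z$. So almost surely, if a solution with support exactly $S$ exists, the dimension drops at every step.

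There are finitely many pairs $(\rho,S)$. Hence almost surely the sets $S_\rho=B_\rho\cap\supp f$ satisfy, for every solution $f$,
\begin{equation}\label{dim}
e(S_\rho)\le4d^2\big(|S_\rho|-|S_{\rho-1}|\big).
\end{equation}

Suppose that $f$ vanishes on a dense set, and let $\rho\ge q_0$. Cover $B_{\rho-1}$ by cubes $Q\subset B_{\rho-1}$ of side $q_0$, with overlap at most $2^d$. Join each point of $Q\cap S_\rho$ to each point of $Q\setminus S_\rho$ by changing the coordinates in order. Each edge is used at most $q_0^{d+1}$ times. So at least $p_0|Q\cap S_\rho|/2q_0$ edges of $Q$ join $S_\rho$ to its complement. With (\ref{dim}) this gives
$$
|S_{\rho-1}|\le Cq_0\big(|S_\rho|-|S_{\rho-1}|\big).
$$
Since $x\in S_0$, we get $(2q+1)^d\ge(1+1/(Cq_0))^{q-q_0}$. This is false for large $q$, and the claim follows.

Let $m(\omega,E)$ be the minimum of $\max_Y|f|$ over dense $Y$ and over the functions $f$ in the statement, with $m=\infty$ if there are none. By compactness $m$ is lower semicontinuous. By the claim it is almost surely positive for each $E$. Suppose that $\PP(m(\omega,E_j)<1/j)\ge\frac12\exp(-q^{5/4})$ for energies $E_j\in[a,b]$. Along a subsequence $E_j\to E$, and with positive probability infinitely many of these events occur. Then $m(\omega,E)=0$, a contradiction. Since $B_q(x)-x$ has only finitely many shapes, one $\epsilon_0$ serves in all cases. \qed

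\medskip
We now fix the setting for the next three statements. Let $K\ge2$, and let $\PP'$ be admissible at $o$. By symmetry we take the half-space to be $\{x_1\ge o_1+2\}$. Let $N$ be a large integer such that $o+5C_1Ne_1\in\Lambda$, where the integer $C_1=C_1(K)$ is chosen in Lemma \ref{chain}. Put
\begin{gather*}
r=2^{-N},\qquad T=r^{-\alpha/8},\qquad h(x)=\max\{u(x)^2/r,\,T\},\\
U=\{x\in B_{5C_1N}(o):x_1\ge o_1+2\},\qquad\nu(t,\rho)=\PP'(|Z-t|\le\rho).
\end{gather*}
Constants, and the meaning of ``large $N$'', may depend on $K$ and on the model. They do not depend on $E,\Lambda,o,\PP'$ or $t\in\RR$.

Let $\Gamma=(H_{\Lambda\setminus\{o\}}-E)^{-1}$. For $F\subset U$, the Schur complement of $H_\Lambda-E$ on $\{o\}\cup F$ gives
\begin{equation}\label{schur}
\Gamma|_{F\times F}=M_F^{-1},\qquad u|_F=M_F^{-1}w_F,\qquad Z=Z_F-\langle w_F,M_F^{-1}w_F\rangle .
\end{equation}
Here $Z_F$, $w_F$ and the symmetric matrix $M_F-\operatorname{diag}(\omega|_F)$ do not depend on $\omega|_F$.

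\begin{lemma}\label{chain}
There is $c_1>0$ with the following property. Call $\omega$ rich if at least $c_1N$ sites $x\in U$ satisfy $h(x)=u(x)^2/r$ and
$$
h(x)^2\Var_i(\omega_x)\ge c_1\quad\text{for all integers $i$ with }0\le i-\log_2h(x)\le2 .
$$
Then $\PP'(|Z-t|\le1,\ \omega\text{ is not rich})\le r^K$.
\end{lemma}

\pf \emph{Step 1: decay of $u$.} Let $x\in U$. By (\ref{schur}), $Z$ is a fractional linear function of $\omega_x$ with derivative $u(x)^2$. So the values of $\omega_x$ with $|Z-t|\le1$ and $u(x)^2\ge M_0$ lie in two intervals of length at most $2/M_0$. We take $M_0=r^{-(K+2)/\alpha}$, so that these values have measure at most $Cr^{K+2}$.

Consider the sites $y\in\Lambda$ with
\begin{equation}\label{far}
y_1-o_1\ge C_1N,\qquad|y-o|\le3C_1N .
\end{equation}
Choose a cube $\Lambda'\subset\Lambda$ of side $\lfloor C_1N/2\rfloor$ containing $B_{C_1N/5}(y)$. Then $u(y)=-\sum G_{\Lambda'}(y,x';E)u(x)$, summed over neighbours $x'\in\Lambda'$, $x\in\Lambda\setminus\Lambda'$. These $x$, and all of $\Lambda'$, lie in $U$. If $C_1$ is large, Hypothesis \ref{hyp2} shows that each of these Green functions is at most $r/M_0$ in modulus, except with probability $r^{K+2}$.

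The number of sites involved is polynomial in $N$. So outside an event of probability $r^{K+1}$, the bound $|Z-t|\le1$ implies $u(y)^2\le r$ for all $y$ satisfying (\ref{far}). We assume this decay from now on.

\emph{Step 2: a chain of sites.} Put $\varphi(x)=\max\{0,-\log_2u(x)^2\}$. There is an integer $A$, depending only on the model, such that whenever $x,x+e_1\in\Lambda$, some $x'\in\Lambda$ satisfies
$$
|x'-x|=x'_1-x_1\in\{1,2\},\qquad\varphi(x')\le\varphi(x)+A/4 .
$$
If $x+e_1=o$, take $x'=o$. Otherwise equation (\ref{Z}) at $x+e_1$ expresses $u(x)$ as a bounded combination of values at such sites.

Set $x^0=o$. Given $x^i$, make these steps until the first coordinate has increased by at least $4q$, and call the endpoint $z^i$. Let $x^{i+1}$ minimize $\varphi(y)+A|y-z^i|$ over $y\in\Lambda$. Then
\begin{gather}
\varphi(x^{i+1})+A|x^{i+1}-z^i|\le\varphi(x^i)+Aq,\label{step}\\
\varphi(y)\ge\varphi(x^{i+1})-A|y-x^{i+1}|\qquad(y\in\Lambda).\label{contact}
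\end{gather}
If $i<i'$ and $\varphi(x^i)\le\varphi(x^{i'})$, summing (\ref{step}) gives $\sum_{i\le j<i'}|x^{j+1}-z^j|\le q(i'-i)$. Therefore
\begin{equation}\label{forward}
x^{i'}_1-x^i_1\ge3q(i'-i),\qquad|x^{i'}-x^i|\le6q(i'-i).
\end{equation}
This always applies with $i=0$. So the construction stays in $\Lambda$ up to $i_*=\lceil C_1N/3q\rceil$, and $x^{i_*}$ satisfies (\ref{far}). In particular $\varphi(x^{i_*})\ge N$.

Choose integers $k_1>\dots>k_J$ from Lemma \ref{scales}, with gaps at least $Aq$ and with $J=\lfloor p_0N/(Aq)\rfloor$. Let $y^l$ be the first point of the chain at which $\varphi\ge t_l:=N-k_l+Aq+2$. It exists because $t_l\le N$. By (\ref{step}) we have $t_l\le\varphi(y^l)<t_l+Aq$. So with $y^0=o$, the bounds (\ref{forward}) give
\begin{equation}\label{paths}
y^l_1-y^{l-1}_1\ge3q,\qquad\sum_{l=1}^J|y^l-y^{l-1}|\le3C_1N .
\end{equation}

By (\ref{contact}), on $B_q(y^l)$ we have $\varphi\ge N-k_l+2$ and $|u|\le2^{Aq/2}|u(y^l)|$. Take $\epsilon_0$ from Lemma \ref{local} with $M=2^{Aq/2}$, and put $D=\lceil2Aq+2-2\log_2\epsilon_0\rceil$. If $(y^l,\cA_{k_l,D})$ is good, then some $x\in B_q(y^l)\subset U$ has
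$$
\omega_x\in\cA_{k_l,D},\qquad k_l-D\le\log_2\big(u(x)^2/r\big)\le k_l-2 .
$$
At this site $h(x)=u(x)^2/r$, and $h(x)^2\Var_i(\omega_x)\ge4^{-D}c_D$ for the required values of $i$.

\emph{Step 3: counting chains.} The number of sequences satisfying (\ref{paths}) is at most
$$
e^{3C_1N/q}\Big(\sum_{y\in\ZZ^d}e^{-|y|/q}\Big)^J\le e^{3C_1N/q}(Cq^d)^J .
$$
For each of them the boxes $B_q(y^l)$, $l\ge1$, are disjoint and lie in $U$. So the probability that at least half of the pairs $(y^l,\cA_{k_l,D})$ are not good is at most $2^J\exp(-q^{5/4}J/2)$. For $q$ large in terms of $K$, the product of these two bounds is at most $r^{K+1}$. Outside the exceptional events we have found $J/2$ distinct sites of the required kind. \qed

\medskip
Now fix $\tau\in(0,1)$ so small that $R=r^{-\tau}$ satisfies
\begin{equation}\label{tau}
(R/T)^\alpha\le R^{-K-1},\qquad e^{-c_1^2N/48}\le R^{-1}.
\end{equation}
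Call $\omega$ \emph{resonant} if $|\Gamma(x,y)|>2\sqrt{h(x)h(y)}/R$ for some $x,y\in U$. We bound the probability of a resonance in terms of $\nu$ itself.

\begin{lemma}\label{resonance}
$\PP'(|Z-t|\le r,\ \omega\text{ is resonant})\le C|U|^2R^{-K-1}\nu(t,CRr)$.
\end{lemma}

\pf Let $g$ be multiplication by $h/R\ge T/R\ge1$. If $\omega$ is resonant, there is a set $F\subset U$ of one or two sites such that
\begin{equation}\label{small}
\|g^{1/2}M_Fg^{1/2}\|\le1 .
\end{equation}
Indeed, if some diagonal entry of $g^{-1/2}\Gamma g^{-1/2}$ on $U$ exceeds $1$ in modulus, take that site. Otherwise some $2\times2$ principal block has off-diagonal entries larger than $2$ in modulus, and its singular values are at least $1$.

Fix $F$ and $x\in F$. We have $\|g^{-1/2}u|_F\|^2\le2Rr$ and $w_F=M_Fu|_F$. So (\ref{small}) and $|Z-t|\le r$ imply
$$
|Z_F-t|\le3Rr,\qquad\|w_F\|^2\le2Rr,\qquad|M_F(x,x)|\le R/T .
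$$
The first two conditions define an event $\mathcal F$ that does not depend on $\omega|_F$. Given the variables other than $\omega_x$, the third has probability at most $C(R/T)^\alpha$.

On the other hand, by (\ref{average}), $\|M_F^{-1}\|\le C$ with probability at least $1/2$, given the variables off $F$. On $\mathcal F$ this bound implies $|Z-t|\le CRr$, by (\ref{schur}). Hence $\PP'(\mathcal F)\le2\nu(t,CRr)$. Sum over $F$ and use (\ref{tau}). \qed

\medskip
A \emph{cell} is a product, over $x\in U$, of dyadic intervals. Conditioned on a cell, the variables $\omega_x$ remain independent.

\begin{prop}\label{cells}
There are events $\cB_\sigma$, $0\le\sigma\le1$, such that for all $t$,
\begin{equation}\label{bad}
\int_0^1\PP'(\cB_\sigma,\ |Z-t|\le r)\,d\sigma\le CN^{2d}\Big(\frac{\nu(t,r)}R+\frac{\nu(t,CRr)}{R^{K+1}}\Big)+r^K .
\end{equation}
For fixed $\sigma$ and fixed $\omega$ off $U$, the complement of $\cB_\sigma$ is covered by disjoint cells. On each of them
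$$
|Z/r-S|\le CN^{2d}/R,
$$
where $S$ is a constant plus a sum of $|U|$ conditionally independent variables. Each of these ranges in an interval of length at most $1$, and the conditional variance of $S$ is at least $c_1^2N$.
\end{prop}

\pf Say that $\omega\notin\cB_\sigma$ if $\Gamma$ exists, $\omega$ is rich and not resonant, and
$$
\dist(\log_2h(x)+\sigma,\ZZ)>30|U|/R\qquad(x\in U).
$$
For given $\omega$, the last condition fails on a set of $\sigma$ of measure at most $60|U|^2/R$. So (\ref{bad}) follows from Lemmas \ref{chain} and \ref{resonance}.

Put $k_x(\omega)=\lceil\log_2h(x)+\sigma\rceil$. To $\omega\notin\cB_\sigma$ attach the cell $\prod_{x\in U}I_{k_x(\omega)}(\omega_x)$. Let $\omega'$ be in this cell, and let $Y$ be multiplication by $\omega'-\omega$, so that $|hY|\le1$. On $\ell^\infty(U)$ the operator $h^{-1/2}\Gamma Yh^{1/2}$ has norm at most $2|U|/R\le1/2$. So the quantities $u',Z',h'$ for $\omega'$ are defined, and
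$$
u'=u-\Gamma Yu'\ \text{ off }o,\qquad Z'-Z=\langle u,Yu'\rangle .
$$
Since $|u|\le\sqrt{rh}$, the first identity gives $|u'-u|\le4|U|\sqrt{rh}/R$ on $U$.

It follows that $|\sqrt{h'/h}-1|\le4|U|/R$, and hence $k_x(\omega')=k_x(\omega)$ for all $x\in U$. Two attached cells that meet are therefore equal. The second identity gives
$$
\Big|\frac{Z'-Z}r-\sum_{x\in U}\frac{u(x)^2}r(\omega_x'-\omega_x)\Big|\le\frac{4|U|^2}R .
$$
As a function of $\omega'_x$, each summand has range at most $1$. The variance bound holds because $\omega$ is rich. \qed

\medskip
We need a standard fact about such sums.

\begin{lemma}\label{harnack}
There is an absolute constant $C_0$ with the following property. Let $A\ge C_0$. Let $S$ be a finite sum of independent variables, each ranging in an interval of length at most $1$. If $\Var S$ is large in terms of $A$, then
$$
\PP(|S|\le A)\le C_0A\,\PP(|S|\le C_0)+2\exp\big(-\Var S/(C_0A^2)\big).
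$$
\end{lemma}

\pf If $|\EE S|>\Var S/(eA)$, use Bernstein's inequality. Otherwise tilt the law by $e^{\theta S}$, with $|\theta|\le1/A$. The summands stay independent, and their variances change by a factor of at most $e$. The derivative in $\theta$ of the tilted mean is the tilted variance $\varsigma^2$. So some such $\theta$ makes the mean zero.

For this $\theta$ the Berry-Esseen theorem has error at most $C/\varsigma$. It gives $\{|S|\le A\}$ tilted probability at most $CA/\varsigma$. For large $C_0$ it gives $\{|S|\le C_0\}$ tilted probability at least $1/\varsigma$. Finally, $e^{\theta S}$ varies by a factor of at most $e^2$ on $\{|S|\le A\}$. \qed

\medskip
The last lemma is deterministic. For a cube $Q$, let $\partial_jQ$ be the union of its $j$ outermost layers.

\begin{lemma}\label{observe}
Let $\lambda$ be a regular value of $2\sum_i\cos k_i$. Let $Q=\{1,\dots,w\}^d$ with $w$ large, and let $0<\delta\le2w^{-7/8}$. Let $W_0:\ZZ^d\to[0,\delta]$ equal $\delta$ for $x_1<m$ and $0$ for $x_1>m$, for some integer $m$. Let $W$ be real with $|W-W_0|\le w^{-10}$. If a real function $f$ on $Q$ solves $(\Delta+W-\lambda)f=0$ on $Q\setminus\partial_2Q$, then
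$$
\max_Q|f|\le Cw^{3/8}\|f\|_{\ell^2(\partial_3Q)} .
$$
\end{lemma}

\pf Extend $f$ by zero, and write $\|f\|_*=\|f\|_{\ell^2(\partial_3Q)}$. The function $f_0=(\Delta+W-\lambda)f$ vanishes on $Q\setminus\partial_2Q$, and $\|f_0\|\le C\|f\|_*$.

Uniformly in real $t$ we have $\int_{-\pi}^\pi((2\cos k_1-t)^2+w^{-1})^{-1}dk_1\le Cw^{3/4}$. Take Fourier transforms and apply the Cauchy-Schwarz inequality in $k_1$. For every hyperplane $\Pi=\{x_1=\text{const}\}$ this gives
\begin{equation}\label{plane}
\begin{split}
\|f\|^2_{\ell^2(\Pi)}&\le Cw^{3/4}\big(\|(\Delta-\lambda)f\|^2+w^{-1}\|f\|^2\big)\\
&\le Cw^{-1/4}\big(\|f\|^2+w\|f\|_*^2\big).
\end{split}
\end{equation}

Let $(D_if)(x)=f(x+e_i)-f(x-e_i)$ and $\mathcal D=\sum_i(x_iD_i+D_ix_i)$. Then $\mathcal D$ is antisymmetric, and $[\mathcal D,\Delta]$ has symbol $8\sum_i\sin^2k_i$. Since $\lambda$ is a regular value,
$$
[\mathcal D,\Delta]+(\Delta-\lambda)^2\ge c>0 .
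$$
Also
$$
\langle f,[\mathcal D,\Delta]f\rangle=-2\langle f_0,\mathcal Df\rangle-\langle f,[\mathcal D,W]f\rangle .
$$
The first term on the right is $O(w\|f\|_*^2)$. On $Q$, the matrix $[\mathcal D,W_0]$ has nearest neighbour entries of size $O(\delta w)$, supported in three hyperplanes. The difference $W-W_0$ contributes $O(w^{-9}\|f\|^2)$. Using (\ref{plane}), we obtain
$$
c\|f\|^2\le Cw\|f\|_*^2+Cw^{-1/8}\|f\|^2 .
$$
So $\|f\|^2\le Cw\|f\|_*^2$, and (\ref{plane}) gives the result. \qed

\section{Proof of the main Theorem}

\noindent{\bf Proof of Proposition \ref{prop1}:}
Fix a real even Schwartz function $\chi$ such that $\hat\chi(k)=\int\chi(t)e^{-ikt}dt$ equals $1$ for $|k|\le1/4$ and $0$ for $|k|\ge1/2$. For $r=2^{-N}$ put $\chi_r(t)=\chi(t/r)/r$ and
$$
n_N(t)=n_N^{\Lambda,o}(E;t)=\EE\chi_r(Z-t).
$$
Fix also a Schwartz function $\chi^+\ge1_{[-1,1]}$ with Fourier transform supported in $[-1/4,1/4]$. Since $\chi^+=\chi^+*\chi$,
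\begin{equation}\label{major}
\PP(|Z-t|\le r)\le r\,(\chi^+_r*n_N)(t)\le Cr\|n_N\|_\infty .
\end{equation}

We apply Proposition \ref{cells} with $K=2$ and $\PP'=\PP$. This is possible for every $o\in\Lambda$ when $N$ is large and $N\le N_\Lambda:=\lfloor\ell(\Lambda)/(15C_1)\rfloor$. We have
$$
n_{N+1}(t)-n_N(t)=r^{-1}\EE\psi\big((Z-t)/r\big),\qquad\psi=\chi_{1/2}-\chi,
$$
and $\hat\psi$ is supported in $1/4\le|k|\le1$. We split the expectation into three parts.

First, the part outside the cells is at most $\EE(|\psi|;\cB_\sigma)$. Cut $\RR$ into intervals of length $2r$, and use the decay of $\psi$ together with (\ref{bad}) and (\ref{major}). The average of this part over $\sigma$ is at most $CN^{2d}R^{-1}r\|n_N\|_\infty+Cr^2$.

Second, the cells on which $|Z-t|>R^{1/2}r$ everywhere contribute at most $CR^{-1/2}r\|n_N\|_\infty$, by the decay of $\psi$ and (\ref{major}).

Third, the remaining cells lie in $\{|Z-t|\le2R^{1/2}r\}$, so their total probability is at most $CR^{1/2}r\|n_N\|_\infty$. Let $X,X'$ be independent copies of a variable with range at most $1$. For $|k|\le1$,
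$$
|\EE e^{ikX}|^2=\EE\cos k(X-X')\le1-\tfrac23k^2\Var X .
$$
So on $\supp\hat\psi$ the conditional characteristic function of $S$ is at most $e^{-c_1^2N/48}\le R^{-1}$ in modulus. By Fourier inversion and the Lipschitz continuity of $\psi$, the conditional expectation of $\psi((Z-t)/r)$ on each cell is $O(N^{2d}/R)$.

With $\kappa=\tau/3$, the three bounds give
$$
\|n_{N+1}-n_N\|_\infty\le C2^{-\kappa N}(1+\|n_N\|_\infty).
$$
For bounded $N$ this is trivial. Since $\prod_N(1+C2^{-\kappa N})<\infty$, we conclude that
\begin{equation}\label{cauchy}
\|n_N\|_\infty\le C,\qquad\|n_{N+1}-n_N\|_\infty\le C2^{-\kappa N}\qquad(0\le N\le N_\Lambda).
\end{equation}

The function $y\mapsto\chi_r(1/y)$ is bounded by $C/r$ and has Lipschitz constant at most $C$. So its increments are at most $Cr^{-1}|y-y'|^{s/2}$. By (\ref{decouple}) and translation invariance, there are functions $\bar n_N$ such that
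\begin{equation}\label{limit}
|n_N^{\Lambda,o}(E;0)-\bar n_N(E)|\le C2^Ne^{-\gamma\dist(o,\Lambda^c)/2}.
\end{equation}
The resolvent identity and Hypothesis \ref{hyp2} also give
$$
\EE|G_\Lambda(o,o;E)-G_\Lambda(o,o;E')|^{s/2}\le C|E-E'|^{s/2},
$$
and so $|\bar n_N(E)-\bar n_N(E')|\le C2^N|E-E'|^{s/2}$. By (\ref{cauchy}), the $\bar n_N$ have a limit $n$, with $|\bar n_N-n|\le C2^{-\kappa N}$. Optimizing in $N$ shows that $n$ is H\"older continuous.

Use (\ref{limit}) at $N=\lfloor c\dist(o,\Lambda^c)\rfloor$ with $c$ small, and then (\ref{cauchy}) up to $N_\Lambda$. With a new $c>0$ this gives
\begin{equation}\label{top}
|n^{\Lambda,o}_{N_\Lambda}(E;0)-n(E)|\le Ce^{-c\dist(o,\Lambda^c)} .
\end{equation}

Finally, the spectral measure of $H_\Lambda-tP_o$ at $\delta_o$ has Borel transform $1/(Z(\cdot)-t)$. It consists of masses $1/|Z'(E)|$ at the solutions of $Z(E)=t$. Changing variables,
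$$
\int\chi_r(t)\langle\delta_o,g(H_\Lambda-tP_o)\delta_o\rangle\,dt=\int g(E)\chi_r(Z(E))\,dE .
$$
By Duhamel's formula, $\|g(H_\Lambda-tP_o)-g(H_\Lambda)\|\le|t|\int|k\hat g(k)|\,dk$. Put $r=2^{-N_\Lambda}$, take expectations and use (\ref{top}). \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop2}:}
Keep the exponent $\kappa<1$ just obtained, and put
$$
\Phi(\rho)=\limsup_{L\to\infty}\PP'(|Z_{\Lambda_L,o}|\le\rho).
$$
The function $n_{j+1}-n_j$ has Fourier transform supported in $[-2^j,2^j]$. So (\ref{cauchy}) and Bernstein's bound for the derivative of such a function give $\|n_N'\|_\infty\le Cr^{\kappa-1}$. Since $n(E)=0$, we also have $|\bar n_N(E)|\le Cr^\kappa$. The first inequality in (\ref{major}) then gives $\limsup_L\PP(|Z|\le r)\le Cr^{1+\kappa}$.

As $\PP'$ has a bounded density, it follows that for each $\epsilon>0$ the number
$$
M=\sup_{\rho>0}\frac{\Phi(\rho)}{\varpi(\rho)},\qquad\varpi(\rho)=\rho^K+\epsilon\rho^{1+\kappa},
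$$
is finite. We shall bound it independently of $\epsilon$, $o$ and $\PP'$.

Apply Proposition \ref{cells} with the given $K$, and apply Lemma \ref{harnack}, with a large constant $A$, on each cell that meets $\{|Z|\le(A-1)r\}$. For large $N$ we have $|Z/r-S|\le1$ and $|Z|\le N^{d+1}r$ on these cells. Using (\ref{bad}) outside the cells and letting $L\to\infty$, we get
\begin{align*}
\Phi((A-1)r)\le{}&C_0A\,\Phi((C_0+1)r)+2e^{-cN/A^2}\Phi(N^{d+1}r)\\
&+CAN^{2d}\Big(\frac{\Phi(2Ar)}R+\frac{\Phi(CRr)}{R^{K+1}}\Big)+CAr^K .
\end{align*}
Let $(A-1)r/2\le\rho\le(A-1)r$. Note that $\varpi(\theta\rho)\le\theta^{1+\kappa}\varpi(\rho)$ for $\theta\le1$, and $\varpi(\theta\rho)\le\theta^K\varpi(\rho)$ for $\theta\ge1$.

The first term on the right is therefore at most $CA^{-\kappa}M\varpi(\rho)$. Fix $A$ so that it is at most $M\varpi(\rho)/4$. The other terms containing $\Phi$ add up to at most $M\varpi(\rho)/4$, once $N$ exceeds a constant depending only on $K$ and the model. For the remaining values of $\rho$ we simply use $\Phi(\rho)\le1\le C\rho^K$. Thus $M\le M/2+C$. Let $\epsilon\to0$. \qed

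\medskip
\noindent{\bf Proof of Theorem \ref{main}(i):}
Let $\Lambda$ increase to $\ZZ^d$ in Proposition \ref{prop1}. This gives $\int g\,d\nn=\int gn$ for all $g\in C_c^\infty(a,b)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}(ii):}
Suppose that $\dist(E,\supp\mu)<2d$ and $n(E)=0$. We derive a contradiction in three steps.

\emph{Step 1: four points of the support.} In each dyadic interval of length $2^{-j}$, the points $v$ with $\mu([v,v+2^{-j}])<4^{1-j}$ have measure at most $4^{1-j}$. The same holds for intervals to the left of $v$. By the Borel-Cantelli lemma, $\mu$-almost every $v$ therefore satisfies
$$
\mu([v,v+\rho])\ge\rho^2,\qquad\mu([v-\rho,v])\ge\rho^2\qquad\text{for all small }\rho .
$$
Choose such a $v$ for which $\lambda=E-v$ lies in $(-2d,2d)$ and is a regular value of $2\sum_i\cos k_i$. By Hypothesis \ref{hyp}, for small $\rho$ the support of $\mu$ has points on both sides of $v$ at a distance between $\rho^{3/\alpha}$ and $\rho$.

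Take a small $\delta>0$ with $v+\delta\in\supp\mu$. Put $w=\lceil\delta^{-8/7}\rceil$ and $Q=\{1,\dots,w\}^d$. Choose $v_-<v<v_+$ in $\supp\mu$ with
$$
w^{-1/10}\le|v_\pm-v|\le w^{-\alpha/30}.
$$
For $x\in Q$ take independent variables $\zeta_x^-,\zeta^0_x,\zeta^1_x,\zeta^+_x$. Their laws are $\mu$ conditioned on the $w^{-10}$-neighbourhoods of $v_-$, $v$, $v+\delta$ and $v_+$ respectively. Outside $Q$ we keep the variables $\omega_x$, independent of these. Order both the surface $\Sigma=\partial_2Q$ and the interior $Q^\circ=Q\setminus\Sigma$ lexicographically.

\emph{Step 2: no crossings at the surface.} Let $\omega^{i,j}$ equal $\zeta^1$ on the first $i$ sites of $Q^\circ$ and $\zeta^0$ on the rest of $Q^\circ$. Let it equal $\zeta^+$ on the first $j$ sites of $\Sigma$ and $\zeta^-$ on the rest of $\Sigma$. Its law is admissible at every site of $\Sigma$, and there are at most $(w^d+1)^2$ pairs $(i,j)$.

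Apply Proposition \ref{prop2} with $K>60d/\alpha$. If $w$ is large, there are $L$ and a realization of all the variables with the following property. For all $i$ and all $j<|\Sigma|$, with $o$ the $(j+1)$st site of $\Sigma$, the number $Z_{\Lambda_L,o}$ for $\omega^{i,j}$ is defined and exceeds $3w^{-\alpha/30}$ in modulus. Fix this realization.

Raising the potential at $o$ from $\zeta_o^-$ to $\zeta_o^+$ adds the same amount to $Z$, so $Z$ does not pass through zero. Since
$$
\det(H_{\Lambda_L}-E)=Z\det(H_{\Lambda_L\setminus\{o\}}-E),
$$
no eigenvalue meets $E$. So the operators with potentials $\omega^{i,0}$ and $\omega^{i,|\Sigma|}$ have equally many eigenvalues below $E$, and none at $E$. By the min-max principle, $E$ is not an eigenvalue for any potential between these two.

Let $H_i$ be the operator on $\Lambda_L$ with potential $v$ on $\Sigma$ and $\omega^{i,0}$ elsewhere. Let $P_\Sigma$ project onto $\ell^2(\Sigma)$. We have shown that $H_i+tP_\Sigma-E$ is invertible for $|t|\le w^{-1/10}/2$. Hence $G_i=(H_i-E)^{-1}$ satisfies
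\begin{equation}\label{surface}
\|P_\Sigma G_iP_\Sigma\|\le2w^{1/10}.
\end{equation}

\emph{Step 3: no crossings in the interior.} Each site of the third layer of $Q$ has a neighbour in $\Sigma$ whose other neighbours all lie in $\Sigma$. So for every $f$,
\begin{equation}\label{layer}
\|f\|_{\ell^2(\partial_3Q)}\le C\big(\|P_\Sigma f\|+\|P_\Sigma(H_i-E)f\|\big).
\end{equation}
Let $x$ be the $(i+1)$st site of $Q^\circ$. Apply Lemma \ref{observe} to $f=G_ig$, where $g$ is a real unit vector supported on $\Sigma$. With (\ref{surface}) and (\ref{layer}) this gives $|(G_ig)(x)|\le Cw^{3/8+1/10}$. By duality,
$$
\|P_\Sigma G_i\delta_x\|\le Cw^{3/8+1/10}.
$$

Suppose that $H_i$ and $H_{i+1}$ have different numbers of eigenvalues below $E$. Then some intermediate operator $H_i+tP_x$, with $0<t\le2\delta$, has a real eigenfunction $f$ with eigenvalue $E$. We have $f=-tf(x)G_i\delta_x$, and so $f(x)\ne0$. Lemma \ref{observe} applies to the intermediate potential too. With (\ref{layer}) it gives
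$$
|f(x)|\le Cw^{3/8}\|P_\Sigma f\|\le C\delta w^{3/4+1/10}|f(x)|\le Cw^{-1/40}|f(x)| .
$$
This is impossible for large $w$. So all the $H_i$ have the same number of eigenvalues below $E$.

But decoupling $Q^\circ$ from its complement is a perturbation of rank $O(w^{d-1})$. Moreover, the eigenvalue counting function of $\Delta$ on $Q^\circ$ is $|Q^\circ|\nn_0+O(w^{d-1})$, where $\nn_0$ is the IDS of $\Delta$. The derivative of $\nn_0$ is bounded below by a positive constant near $\lambda$. So the counts for the first and last $H_i$ differ by at least
$$
c\delta w^d-Cw^{d-1}\ge w^{d-1}(cw^{1/8}-C)>0 .
$$
This contradiction proves that $n(E)>0$.

Conversely, let $\dist(E,\supp\mu)\ge2d$. Almost surely $|\omega_x-E|>2d$ for all $x$. Then $|u|$ can attain its maximum only at $o$, so $|u|\le1$. If $|Z|\le\rho$, equation (\ref{Z}) at $o$ gives $|u|\ge1-\rho$ at every neighbour of $o$. At $x\ne o$ we have
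$$
2d|u(x)|\le|\omega_x-E|\,|u(x)|\le\sum_{y\sim x}|u(y)| .
$$
By induction on $j$, for small $\rho$ the site $x=o+je_1$ has $|u(x)|\ge1-C_j\rho$ and $2d<|\omega_x-E|\le2d+C_j\rho$. Using $\lceil2/\alpha\rceil$ such sites, we get $\PP(|Z_{\Lambda_L,o}|\le\rho)\le C\rho^2$ for large $L$. Hence $|\bar n_N(E)|\le C2^{-N}$, and $n(E)=0$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}(iii):}
Let $\ell=\lfloor(\log L)^3\rfloor$. Choose disjoint cubes $C_p\subset\Lambda_L$ of side $\ell$ that cover all but a fraction $O(\ell/L)$ of $\Lambda_L$. Put $\eta_p(I)=\Tr1_I(V_L(H_{C_p}-E))$ and $\eta=\sum_p\eta_p$. The $\eta_p$ are independent and identically distributed.

For $g\in C_c^\infty(\RR)$, apply Proposition \ref{prop1} to $g(V_L(\cdot-E))$ and sum over the sites of the $C_p$. This gives
$$
\EE\eta(g)=n(E)\int g+O\big(\ell/L+1/\ell+V_L^2e^{-c\ell}\big).
$$
So $\EE\eta$ converges vaguely to $n(E)\,dx$. For a bounded interval $I$, inequality (\ref{minami}) then gives
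$$
\sum_p\EE\,\eta_p(I)(\eta_p(I)-1)\le C\ell^dV_L^{-\alpha}\,\EE\eta(I)\longrightarrow0 .
$$
For continuous $g\ge0$ supported in $I$ we have
$$
\EE e^{-\eta_p(g)}=1-\EE\eta_p(1-e^{-g})+O\big(\EE\,\eta_p(I)(\eta_p(I)-1)\big).
$$
Multiplying over $p$, we obtain
\begin{equation}\label{laplace}
\EE e^{-\eta(g)}\longrightarrow\exp\Big(-n(E)\int(1-e^{-g})\Big).
\end{equation}

It remains to replace $\eta$ by $\xi=\xi^\omega_{L,E}$. For $z\in\CC^+$ put $\phi_z(x)=\im(x-z)^{-1}$ and $z_L=E+z/V_L$. Then
$$
\xi(\phi_z)=\frac1{V_L}\sum_{o\in\Lambda_L}\im G_{\Lambda_L}(o,o;z_L),
$$
and similarly for $\eta_p$. Let $\Lambda$ be $\Lambda_L$ or one of the $C_p$. Proposition \ref{prop1}, applied to a smooth majorant, gives $\EE\langle\delta_o,1_J(H_\Lambda)\delta_o\rangle\le C/V_L$ for all intervals $J$ of length $1/V_L$ in a fixed neighbourhood of $E$. Summing over such intervals, we get $\EE\im G_\Lambda(o,o;z_L)\le C_z$ for every $o\in\Lambda$.

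Consider the sites that are uncovered, or within $(\log L)^2$ of the complement of their cube. They form a fraction $O(1/\log L)$ of $\Lambda_L$, so their contribution tends to zero in mean. At every other site, (\ref{decouple}) and the bound $|G|\le V_L/\im z$ give
$$
\EE|G_{\Lambda_L}(o,o;z_L)-G_{C_p}(o,o;z_L)|\le C_zV_Le^{-\gamma(\log L)^2/2}\longrightarrow0 .
$$
Thus $\EE|\xi(\phi_z)-\eta(\phi_z)|\to0$, while $\EE\xi(\phi_i)$ and $\EE\eta(\phi_i)$ stay bounded.

The functions $\phi_z/\phi_i$ span a dense subspace of $C(\RR\cup\{\infty\})$, by uniqueness in the Herglotz representation. Hence $\EE|\xi(g)-\eta(g)|\to0$ for all $g\in C_c(\RR)$. So (\ref{laplace}) holds for $\xi$, and its right side is the Laplace functional of the Poisson process with intensity $n(E)\,dx$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cormain}:}
Apply Proposition \ref{prop1} to $g(\beta_L(\cdot-E))$, where $g\in C_c^\infty(\RR)$ and $g\ge1_I$. The mean in question is at most $CV_L(\beta_L^{-1}+\beta_Le^{-cL})$. This tends to zero when $\alpha<1$. \qed

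\section{Example}

\begin{exam}
Let $d\ge2$, let $\mathcal C$ be the middle thirds Cantor set, and let $\mu$ be the Cantor measure carried to $\lambda\mathcal C$. Hypothesis \ref{hyp} holds with $\alpha=\log2/\log3$. For large $\lambda$, Hypothesis \ref{hyp2} holds on every compact interval, by \cite{AM}.

Without the Laplacian this is the example of \cite{DK}, whose IDS is purely singular. With the Laplacian, Theorem \ref{main} shows that for large $\lambda$ the IDS is continuously differentiable on $\RR$. The spectrum $\lambda\mathcal C+[-2d,2d]$ is a finite union of intervals.

Suppose also that $\lambda/4d$ is not a power of $3$. Then no gap of $\lambda\mathcal C$ has length exactly $4d$. So at every interior point $E$ of the spectrum, $\xi^\omega_{L,E}$ converges to a homogeneous Poisson process of strictly positive intensity.
\end{exam}

\end{document}
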